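# Tight Bounds for Learning RUMs Below the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) is a distribution over rankings of $n$ items. A user draws a ranking and, from any offered slate, takes the highest-ranked item. Chierichetti, Giacchini, Kumar, Panconesi, and Tomkins proved that slates of size $k=\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities within a small additive constant.

In this paper, we strengthen both halves of their theorem and determine how much can be learned below this threshold. We show that a RUM can be exactly uniform on all slates of size at most $k$ while every user's favorite lies in a prescribed set of $O(k^2)$ items, however large $n$ is. Conversely, we give a predictor that never underestimates a choice probability by more than a factor $1+4n/k^2$. Hence, for $k\le\sqrt n$, the optimal total variation error is $1-\Theta(k^2/n)$ and the optimal Kullback–Leibler error is $\ln(n/k^2)\pm O(1)$. We also obtain tight bounds for learning from samples, show that random test slates do not lower the threshold, and derive a zero-error lower bound for the fractional $k$-deck problem.

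## 1 Introduction

A store, a search engine, or a streaming service shows each user a handful of items and records which one is taken. Its questions, however, often concern the whole catalog: which items are somebody's favorite, and for what share of the users? Answering them requires extrapolating from small menus to large ones.

Random Utility Models (*RUMs*) are the usual framework for this task. Each user has a ranking of the $n$ items, drawn from an unknown distribution. When offered a subset of the items, called a *slate*, the user takes the best one. The law of the chosen item is the *winning distribution* of the slate. A learner sees the winning distributions of the slates of size at most $k$ and must predict those of the larger slates.

Chierichetti et al. [2024] located the threshold for this problem. They showed that $k=O(\sqrt{n\log(1/\epsilon)})$ suffices for $\ell_\infty$-error $\epsilon$, and $k=O(\sqrt{n\log(n/\epsilon)})$ for $\ell_1$-error $\epsilon$. They also built two RUMs that agree on slates of size up to $\Omega(\sqrt{\epsilon n})$, but in which the probabilities that one special item wins the full slate differ by $1-\epsilon$.

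Real slates are typically far smaller than $\sqrt n$. In that range the upper bound gives no guarantee. The lower bound rules out a total variation error below $1/2-\epsilon$, and no argument based on two RUMs can go past $1/2$. We ask how much information such slates carry.

**Our contributions.** Our main result is a lower bound. For any set $B$ of at least $C_0k^2$ items, where $C_0$ is an absolute constant, we construct a RUM with two properties (Theorem 11):

- every slate of size at most $k$ is ranked exactly uniformly at random;
- with probability one, the overall favorite belongs to $B$.

It follows that uniform behavior on small slates is compatible with *every* distribution of favorites whose entries are at most $1/(C_0k^2)$. This is tight up to the constant, since no entry can exceed $1/n+4/k^2$.

We pair this with a multiplicative upper bound. For every $k$, an explicit predictor returns for each slate $T$ a distribution that gives each item at least a $1-e^{-k^2/(4|T|)}$ fraction of its true probability (Theorem 6). In particular, $k\geq 2\sqrt{n\ln(1/\epsilon)}$ suffices for total variation error $\epsilon$.

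Writing $\operatorname{err}(n,k)$ for the optimal worst-case total variation error, we obtain (Theorem 13)
$$e^{-O(k^2/n)}\le \operatorname{err}(n,k)\le e^{-k^2/(4n)}\qquad\text{for all }1\le k<n .$$
Below the threshold, then, a prediction can capture a $\Theta(k^2/n)$ fraction of the true distribution and no more. If the learner sees only $N\ge \operatorname{poly}(n)$ user choices, this fraction becomes $\Theta(k\min\{k,\log N\}/n)$ (Corollary 15).

Chierichetti et al. [2024] asked whether smaller slates suffice when the test slates are drawn from a distribution. We show that they do not, for any test distribution (Theorems 16 and 17). We also remove the error term from their lower bound for the fractional $k$-deck problem (Theorem 18).

**Overview of techniques.** Small slates reveal the low moments of the rank of each item. For the upper bound, we evaluate a non-negative polynomial at the ranks. Every rank is held by exactly one item, so the resulting overestimates have a known sum.

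The lower bound must move many items at once while preserving all their relative orders, and univariate polynomials do not capture this. We introduce a two-parameter family of RUMs whose favorite is always in $B$ and whose small-slate probabilities are bivariate polynomials of degree $k$. The probabilities of the uniform RUM are the values of these polynomials at an infeasible point, just outside the tip of a parabolic region of feasible parameters. An inequality for polynomials on this region (Lemma 9) lets us replace that point by an average of feasible ones.

**Related work.** See Train [2003] for background on discrete choice. Recent work gives optimal algorithms for learning multinomial logits [Chierichetti et al., 2026a] and studies sketches of RUMs [Chierichetti et al., 2026b]. To our knowledge, the best published bounds on the slate size for general RUMs are those of Chierichetti et al. [2024].

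The closest construction to ours is their Observation 13. It has only $k$ possible favorites and has uniform winning distributions on slates of size exactly $k$, but smaller slates expose it. Halpern et al. [2024] show that rankings of fewer than $n$ candidates do not determine the exact plurality winner. Distributions that rank all small sets uniformly were studied as rankwise independent permutations [Itoh et al., 2000], a strengthening of restricted min-wise independence [Broder et al., 2000].

The ratio $n/k^2$ first appeared in approximate inclusion–exclusion [Linial and Nisan, 1990], whose adaptive query complexity was recently determined by Gao and Gao [2026]. That problem concerns a single probability rather than a whole distribution. The univariate extremal problem behind our upper bound is well understood from the study of polynomials with a multiple zero at 1 [Krasikov, 2004, Borwein et al., 2013, Erdélyi, 2016], and our contribution there is its application to RUMs. Lemma 9 is in the spirit of tangential Markov inequalities [Bos et al., 1995], and we use it through the convexity argument that underlies positive cubature [Tchakaloff, 1957].

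**Organization.** Section 2 fixes the notation. Section 3 contains the upper bound, and Section 4 an algorithm that works from samples. Section 5 contains the lower bounds. Sections 6 and 7 treat PAC learning and the fractional $k$-deck. Proofs omitted from these sections are in Appendix A.

## 2 Background

Let $[n]=\{1,\dots,n\}$, let $\mathbf S_n$ be the set of rankings of $[n]$, and let $(x)_s=x(x-1)\cdots(x-s+1)$. For distributions $p,q$ on a finite set, we write $p(B)=\sum_{i\in B}p(i)$ and
$$d_{\rm TV}(p,q)=\max_B\,(p(B)-q(B))=1-\sum_i\min\{p(i),q(i)\},\qquad {\rm KL}(p\|q)=\sum_ip(i)\ln\frac{p(i)}{q(i)} .$$
We call $1-d_{\rm TV}(p,q)$ the *overlap* of $p$ and $q$. Throughout, $C_0=10^7$; we have not optimized this constant.

**Random utility models.** A *slate* is a set $\varnothing\ne T\subseteq[n]$. For $i\in T$, let $\operatorname{rk}_\pi(i,T)$ be the number of items of $T$ that $\pi$ places above $i$.

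**Definition 1** (RUM). *A RUM $R$ on $[n]$ is a probability distribution on $\mathbf S_n$. Its winning distribution on a slate $T$ is given by $R_T(i)=\Pr_{\pi\sim R}[\operatorname{rk}_\pi(i,T)=0]$.*

**Definition 2** ($k$-uniform RUM). *A RUM is $k$-uniform if, on each slate $S$ with $|S|\le k$, it induces each of the $|S|!$ orders with the same probability.*

A *$k$-predictor* receives $(R_S)_{|S|\le k}$ and outputs a probability distribution $\hat R_T$ on each slate $T$. We let $\operatorname{err}(n,k)$ be the infimum, over $k$-predictors, of $\sup_{R,T}d_{\rm TV}(R_T,\hat R_T)$.

Our lower bounds also hold for the expected error of randomized predictors, even if they receive the distribution of the full order on each small slate. We also consider the MAX-SAMPLE oracle, which answers a query $S$ with an independent draw from $R_S$.

**Polynomials.** We write $\mathcal T_d$ for the Chebyshev polynomial, so that $\mathcal T_d(\cos\alpha)=\cos d\alpha$. We use two classical inequalities; see Borwein and Erdélyi [1995].

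**Theorem 3** (Bernstein). *(i) A real trigonometric polynomial $\tau$ of degree at most $d$ satisfies $\|\tau'\|_\infty\le d\|\tau\|_\infty$. (ii) If a polynomial $f$ of degree at most $d$ satisfies $|f|\le1$ on $[-1,1]$, then $|f(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^d\le e^{d|z|}$ for all $z\in\mathbb C$.*

## 3 Multiplicative approximation of a RUM

In this section we construct a $k$-predictor for every $k$. It uses the discrete Chebyshev polynomials, that is, the Hahn polynomials with both parameters zero [Koekoek et al., 2010, Section 9.5].

**Theorem 4** (Discrete Chebyshev polynomials). *For each $t\ge1$ there are polynomials $Q_0,\dots,Q_{t-1}$, orthogonal for the counting measure on $\{0,\dots,t-1\}$, such that $\deg Q_l=l$, $Q_l(0)=1$, and*
$$\sum_{j=0}^{t-1}Q_l(j)^2=\frac{(t+l)!\,(t-1-l)!}{(2l+1)\,((t-1)!)^2}.$$

Fix a slate $T$ of size $t$ and an item $i\in T$. Let $\phi_s(i)$ be the expectation of $R_{\{i,u_1,\dots,u_s\}}(i)$, where $u_1,\dots,u_s$ are independent and uniform in $T$. Any polynomial $q$ of degree less than $k$ can be written as $q(j)=\sum_{s<k}w_s(1-j/t)^s$. The quantity
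$$\widetilde R^{\,q}_T(i)=\sum_{s<k}w_s\,\phi_s(i)$$
depends only on slates of size at most $k$.

**Observation 5.** *If $q(0)=1$ and $q\ge0$ on $\{0,\dots,t-1\}$, then $\widetilde R^{\,q}_T(i)\ge R_T(i)$ for each $i\in T$, and $\sum_{i\in T}\widetilde R^{\,q}_T(i)=\sum_{j=0}^{t-1}q(j)$.*

*Proof.* Given $\pi$, the probability that none of $u_1,\dots,u_s$ is above $i$ is $(1-\operatorname{rk}_\pi(i,T)/t)^s$. Hence $\widetilde R^{\,q}_T(i)=\mathrm E_{\pi\sim R}[q(\operatorname{rk}_\pi(i,T))]$, which gives the first claim. The second holds because the ranks of the items of $T$ are $0,\dots,t-1$ in some order. □

**Theorem 6** (RUMs Upper Bound). *For each $k\ge1$ there is a $k$-predictor such that, for every RUM $R$, slate $T$, and item $i\in T$,*
$$\hat R_T(i)\ge\big(1-e^{-k^2/(4|T|)}\big)\,R_T(i).$$
*In particular, $d_{\rm TV}(R_T,\hat R_T)\le e^{-k^2/(4|T|)}$ and ${\rm KL}(R_T\|\hat R_T)\le\ln(1+4|T|/k^2)$.*

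*Proof.* Let $t=|T|$. If $t\le k$, output $R_T$. Otherwise, let $d=\lceil k/2\rceil$ and $\beta_l=\prod_{a=1}^l\frac{t-a}{t+a-1}$. By Theorem 4,
$$\Big(\sum_jQ_l(j)^2\Big)^{-1}=\beta_l\cdot\frac{2l+1}{t+l}=\beta_l-\beta_{l+1}.$$
Define $g=(1-\beta_d)^{-1}\sum_{l<d}(\beta_l-\beta_{l+1})Q_l$. Then $g(0)=1$, and orthogonality gives $\sum_jg(j)^2=(1-\beta_d)^{-1}$.

The polynomial $q=g^2$ has degree at most $2d-2<k$. By Observation 5, $\hat R_T=(1-\beta_d)\widetilde R^{\,q}_T$ is a probability distribution with $\hat R_T\ge(1-\beta_d)R_T$.

With $z=\frac{2a-1}{2t-1}$, we have $\frac{t-a}{t+a-1}=\frac{1-z}{1+z}\le e^{-2z}\le e^{-(2a-1)/t}$. Thus $\beta_d\le e^{-d^2/t}\le e^{-k^2/(4t)}$. The last two claims follow from the definitions and from $(1-e^{-x})^{-1}\le1+1/x$. □

If all small slates have uniform winning distributions, then by symmetry this predictor outputs the uniform distribution. This gives:

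**Corollary 7.** *Every $k$-uniform RUM satisfies $R_{[n]}(i)\le 1/n+4/k^2$ for all $i$. Hence at least $\min\{n/2,k^2/8\}$ items win the full slate with positive probability.*

## 4 A reconstruction algorithm

The predictor of Theorem 6 uses exact winning distributions. To work from samples, we apply Observation 5 to a polynomial with small coefficients. The parameter $d$ below trades the number of samples against the quality of the prediction.

**Theorem 8** (Simulation algorithm). *Let $T$ be a slate of size $t$, let $1\le d\le k/2$ be an integer, and let $\delta\in(0,1)$. There is an algorithm that makes $2^{O(d)}t^3\ln(2t/\delta)$ non-adaptive* MAX-SAMPLE *queries to slates of size at most $k$ and, with probability at least $1-\delta$, outputs a distribution $\hat R_T$ such that*
$$\hat R_T(i)\ge\frac{R_T(i)}{3+20t/(kd)}\qquad\text{for all }i\in T.$$

For example, polynomially many samples give a factor $O(1+t/(k\min\{k,\log t\}))$. In Section 5.1 we show that this is optimal.

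## 5 Lower bounds

In this section we show that Corollary 7 is tight: $O(k^2)$ items can account for all the favorites of a $k$-uniform RUM.

We begin with an inequality for bivariate polynomials. Recall that ${\rm Beta}(b,m-b)$ is the law of the $b$th smallest of $m-1$ independent uniform points of $[0,1]$.

**Lemma 9.** *Let $k,r,m$ be positive integers with $m\ge9\cdot10^6r^2k^2$. Let $P(b,y)$ be a real polynomial of total degree at most $k$ such that*
$$\mathop{\rm E}_{y\sim{\rm Beta}(b,m-b)}|P(b,y)|\le M\qquad\text{for all }b\in[m-1].$$
*Then $|P(-r,0)-P(0,0)|\le M$.*

*Proof.* Let $h=\lfloor m/2\rfloor$ and $\rho=\sqrt h/(2k)$, so that $\rho\ge1000r$. We restrict $P$ to a family of parabolas indexed by $\lambda$:
$$\Phi(u,\lambda)=P\Big(u^2,\frac{u^2+\lambda u}{m}\Big)=\sum_{j=0}^{2k}\Phi_j(\lambda)\,u^j .$$
Each factor $\lambda$ comes with a factor $u$, so $\deg\Phi_j\le j$. Also $\Phi_0=P(0,0)$. For a function $f$ of $\lambda$, write $\|f\|_1=\int_{-1/2}^{1/2}|f(\lambda)|\,d\lambda$.

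*Step 1: $\|\Phi(\pm\sqrt b,\cdot)\|_1\le8M$ for each $b\in[h]$.* Let $f_b$ be the density of ${\rm Beta}(b,m-b)$ and let $x=b/m$. A standard bound on binomial coefficients [Cover and Thomas, 2006, Lemma 17.5.1] gives
$$f_b(x)=m\binom mbx^b(1-x)^{m-b}\ge\frac{m}{\sqrt{8mx(1-x)}}\ge\frac m{\sqrt{8b}} .$$
Let $|s|\le\sqrt b/2$. Both $|s|/b$ and $|s|/(m-b)$ are at most $1/2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\frac{f_b(x+s/m)}{f_b(x)}=\Big(1+\frac sb\Big)^{b-1}\Big(1-\frac s{m-b}\Big)^{m-b-1}\ge\frac23\exp\Big(-\frac{s^2}b-\frac{s^2}{m-b}\Big)\ge\frac23e^{-1/2}.$$
Hence $f_b(y)\ge m/(8\sqrt b)$ whenever $|my-b|\le\sqrt b/2$. The substitution $y=(b\pm\lambda\sqrt b)/m$ proves the claim.

*Step 2: $\|\Phi_j\|_1\le44M\rho^{-j}$ for each $j$.* Fix $j$ and define
$$\varphi(u)=\int_{-1/2}^{1/2}\operatorname{sign}(\Phi_j(\lambda))\,\Phi(u,\lambda)\,d\lambda .$$
This is a real polynomial of degree at most $2k$, and its coefficient of $u^j$ is $\|\Phi_j\|_1$. By Step 1, $|\varphi(\pm\sqrt b)|\le8M$ for $b\in[h]$.

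We pass from these points to an interval by the argument of Ehlich and Zeller [1964]. Let $\tau(\alpha)=\varphi(\sqrt h\sin\alpha)$, and let $\alpha_b=\arcsin\sqrt{b/h}$ for $0\le b\le h$. Then
$$\frac1h=\sin^2\alpha_{b+1}-\sin^2\alpha_b=\sin(\alpha_{b+1}-\alpha_b)\sin(\alpha_{b+1}+\alpha_b)\ge\sin^2(\alpha_{b+1}-\alpha_b).$$
So each point of $[-\pi/2,\pi/2]$ is within $\pi/(2\sqrt h)$ of some $\pm\alpha_b$ with $b\in[h]$. By Theorem 3(i),
$$\|\tau\|_\infty\le8M+\frac{\pi k}{\sqrt h}\|\tau\|_\infty\le8M+\tfrac12\|\tau\|_\infty .$$
Thus $|\varphi|\le16M$ on $[-\sqrt h,\sqrt h]$. By Theorem 3(ii), $|\varphi|\le16eM\le44M$ on the complex circle $|u|=\rho$. Cauchy's estimate for the coefficient of $u^j$ proves the claim.

*Step 3: evaluation at $(-r,0)$.* Let $\zeta=\sqrt{-r}$, so that $P(-r,0)=\Phi(\zeta,-\zeta)$. Expand $\Phi_j(\lambda)=\sum_{l\le j}c_lL_l(2\lambda)$ in Legendre polynomials. Since $|L_l|\le1$ on $[-1,1]$ and $\int_{-1/2}^{1/2}L_l(2\lambda)^2d\lambda=1/(2l+1)$, we have $|c_l|\le(2l+1)\|\Phi_j\|_1$. Theorem 3(ii) gives $|L_l(-2\zeta)|\le(5\sqrt r)^l$. Therefore
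$$|\Phi_j(-\zeta)\,\zeta^j|\le(j+1)^2(5r)^j\|\Phi_j\|_1\le44M\,(20r/\rho)^j\le44M\cdot50^{-j}.$$
Summing over $j\ge1$, we obtain $|P(-r,0)-P(0,0)|\le\frac{44}{49}M$. □

We next define the RUMs that we will mix. Let $B\subseteq[n]$ have size $m+r-1$. For $b\in[m-1]$ and $y\in[0,1]$, the RUM $W^{b,y}$ samples a ranking as follows.

1. Split $B$ uniformly at random into $r$ *leaders*, $b-1$ *upper* items, one *pivot*, and $m-1-b$ *lower* items.
2. Independently declare each item outside $B$ upper with probability $y$, and lower otherwise.
3. List the leaders, the upper items, the pivot, and the lower items, in this order. Order each group uniformly at random.

Call a polynomial $P(b,y)$ *balanced* if its total degree is at most $k$ and
$$\mathop{\rm E}_{y\sim{\rm Beta}(b,m-b)}[P(b,y)]=P(0,0)\qquad\text{for all }b\in[m-1].$$

**Lemma 10.** *Let $m\ge k+2$, let $S$ be a slate of size at most $k$, and let $\sigma$ be an order of $S$. There is a balanced polynomial $P$ such that: (i) $W^{b,y}$ induces $\sigma$ with probability $P(b,y)$ for all $(b,y)\in[m-1]\times[0,1]$, and (ii) $P(-r,0)=1/|S|!$.*

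*Proof.* Consider an assignment of the items of $S$ to the four groups. Suppose that it sends $s_1,\dots,s_4$ items of $S\cap B$ to the respective groups, and makes $s_5$ items of $S\setminus B$ upper and $s_6$ lower. Its probability is
$$\frac{(r)_{s_1}(b-1)_{s_2}(1)_{s_3}(m-1-b)_{s_4}}{(|B|)_{|S\cap B|}}\;y^{s_5}(1-y)^{s_6},$$
a polynomial of total degree at most $k$. Given the assignment, the probability of $\sigma$ does not depend on $(b,y)$. Summing over the assignments defines a polynomial $P$ of total degree at most $k$ that satisfies (i).

For $0\le c\le|B|$, let $U^c$ be the RUM that lists $c$ uniformly chosen items of $B$ and then all the remaining items, ordering each part uniformly at random. By the same argument, $U^c$ induces $\sigma$ with probability $v(c)$, for a polynomial $v$ of degree at most $k$. Since $U^0$ is uniform on $\mathbf S_n$, we have $v(0)=1/|S|!$.

Observe that $W^{b,0}=U^{b+r}$. Hence $P(b,0)=v(b+r)$ at $m-1>k$ values of $b$, and so identically. Taking $b=-r$ proves (ii). Taking $b=0$ gives $P(0,0)=v(r)$.

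It remains to show that the average of $W^{b,y}$ over $y\sim{\rm Beta}(b,m-b)$ is $U^r$. To sample from $U^r$, choose the $r$ leaders, give all other items independent uniform labels in $[0,1]$, and list these items by increasing label. Let the pivot be the item with the $b$th smallest label among the $m-1$ labeled items of $B$. Its label $y$ has law ${\rm Beta}(b,m-b)$.

Given $y$, the split of $B$ is uniform, and each item outside $B$ precedes the pivot independently with probability $y$. Given also the groups, the labels on each side of the pivot are independent and identically distributed. The conditional law of the ranking given $y$ is therefore $W^{b,y}$. □

The two lemmas yield our main result.

**Theorem 11** (RUMs Lower Bound). *Let $k,r$ be positive integers and let $B\subseteq[n]$ satisfy $|B|\ge C_0r^2k^2$. There is a RUM $A^B$ on $[n]$ such that: (i) $A^B$ is $k$-uniform, (ii) with probability one, its top $r$ items all belong to $B$, and (iii) $A^B_{[n]}$ is the uniform distribution on $B$.*

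*Proof.* Let $m=|B|-r+1\ge9\cdot10^6r^2k^2$ and $K=[m-1]\times[0,1]$. The balanced polynomials form a finite-dimensional vector space $\mathcal V$ that contains the constants. Evaluation at a point is a linear functional on $\mathcal V$. Since $K$ is compact, so is the convex hull of the evaluations at points of $K$.

We claim that this hull contains the evaluation at $(-r,0)$. Otherwise, take a strictly separating hyperplane and subtract a constant. This gives $P\in\mathcal V$ with $P\ge0$ on $K$ and $P(-r,0)<0$. Since $P$ is balanced and non-negative on $K$, Lemma 9 applies with $M=P(0,0)$. It gives $P(-r,0)\ge0$, a contradiction.

Hence there is a finitely supported distribution $\mu$ on $K$ such that
$$\mathop{\rm E}_{(b,y)\sim\mu}[P(b,y)]=P(-r,0)\qquad\text{for all }P\in\mathcal V.$$
Let $A^B$ draw $(b,y)\sim\mu$ and then a ranking from $W^{b,y}$. Lemma 10 gives (i). Properties (ii) and (iii) hold for each $W^{b,y}$, and so for the mixture. □

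By Carathéodory's theorem, $O(k^2)$ components suffice in this mixture. Their parameters depend only on $k$, $r$, and $|B|$.

**Corollary 12.** *Let $p$ be any distribution on $[n]$ with $\max_ip(i)\le1/(C_0k^2)$. Then some $k$-uniform RUM $R$ has $R_{[n]}=p$.*

*Proof.* These distributions form a polytope whose vertices are the uniform distributions on sets of size $C_0k^2$. Theorem 11 with $r=1$ realizes each vertex, and a mixture of $k$-uniform RUMs is $k$-uniform. □

In particular, $\lfloor n/(C_0k^2)\rfloor$ RUMs can agree on all slates of size at most $k$ and have pairwise disjoint sets of favorites. We can now determine the optimal error.

**Theorem 13** (Optimal error). *There is a constant $C$ such that, for all $1\le k<n$,*
$$e^{-Ck^2/n}\le\operatorname{err}(n,k)\le e^{-k^2/(4n)} .$$
*Moreover, the optimal worst-case value of ${\rm KL}(R_T\|\hat R_T)$ over $k$-predictors is $\ln(1+n/k^2)\pm O(1)$. Both lower bounds hold for $T=[n]$ and $k$-uniform RUMs.*

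*Proof.* The upper bounds follow from Theorem 6. Suppose that $n\ge2C_0k^2$. Draw $B$ uniformly among the sets of size $C_0k^2$, and let $R=A^B$ with $r=1$. The predictor's input does not depend on $B$, so ${\rm E}[\hat R_{[n]}(B)]=C_0k^2/n$. On the other hand, $R_{[n]}(B)=1$.

The expected total variation error is thus at least $1-C_0k^2/n\ge e^{-2C_0k^2/n}$. By Jensen's inequality, applied twice,
$${\rm E}\big[{\rm KL}(R_{[n]}\|\hat R_{[n]})\big]\ge{\rm E}\Big[\ln\frac1{\hat R_{[n]}(B)}\Big]\ge\ln\frac n{C_0k^2}.$$

If $n<2C_0k^2$, the lower bound on KL is trivial. The lower bound on $\operatorname{err}(n,k)$ then follows from a known dual polynomial for AND; see Appendix A.2. □

### 5.1 Lower bound when only samples are given

If small slates need only match approximately, the set of favorites can be smaller, and the uniform RUM can be replaced by any multinomial logit (MNL). The MNL with weights $w_1,\dots,w_n$ lists the items in increasing order of independent exponential times with these rates.

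**Theorem 14.** *Consider an MNL with weights in $(0,1]$, positive integers $k,d$, and a set $B$ with $\sum_{i\in B}w_i\ge16C_0kd$. There is a RUM $A$ such that: (i) on each slate of size at most $k$, the orders induced by $A$ and by the MNL are within total variation distance $2^{-d}$, and (ii) $A_{[n]}(B)=1$.*

Together with Theorem 11, this shows that the algorithm of Section 4 is optimal.

**Corollary 15.** *There is a constant $C$ such that the following holds for $2\le k\le n$ and $N\ge n^C$. Among the adaptive algorithms making $N$* MAX-SAMPLE *queries to slates of size at most $k$, the best worst-case expected overlap between $\hat R_{[n]}$ and $R_{[n]}$ is*
$$\Theta\Big(\min\Big\{1,\frac{k\cdot\min\{k,\log N\}}n\Big\}\Big).$$

## 6 PAC learning

In the PAC variant proposed by Chierichetti et al. [2024], the test slate is drawn from a distribution $\mathcal D$, and the predictor is judged by its expected error. By Theorem 6, $k=O(\sqrt t)$ gives any constant error on test slates of size at most $t$. We show that no $\mathcal D$ on slates of size $t$ allows $k=o(\sqrt t)$, even if the predictor knows $\mathcal D$.

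**Theorem 16.** *Let $\mathcal D$ be any distribution on slates of size at least $t$, and suppose that $x=k^2/t\le1/2$. For each $k$-predictor there is a RUM $R$ such that*
$$\mathop{\rm E}_{T\sim\mathcal D}\big[d_{\rm TV}(R_T,\hat R_T)\big]\ge1-O\big(x\ln^2(1/x)\big).$$

*Proof.* Let $r=\lceil\ln(1/x)\rceil$. We may assume that $C_0r^2k^2\le t$, since otherwise the claim is trivial. Give each item an independent uniform color in $[t]$. Independently, let $B$ be a uniform set of $C_0r^2k^2$ colors. The RUM $R$ ranks the colors according to $A^B$ and then ranks the items by color, breaking ties by index.

A slate of size at most $k$ has at most $k$ colors. Hence, given the coloring, the predictor's input does not depend on $B$. For each $T$, the expected mass that $\hat R_T$ gives to items with colors in $B$ is therefore $C_0r^2x$.

The winner of $T$ has a color in $B$ unless $T$ misses the top $r$ colors. Over the random coloring, this happens with probability at most $(1-r/t)^t\le x$. So the expected error on each $T$ is at least $1-x-C_0r^2x$. Average over $\mathcal D$, and fix the worst coloring and the worst $B$. □

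The same threshold holds for the $\ell_\infty$-error. In fact, the gap that Chierichetti et al. [2024, Theorem 12] obtain on one slate can be obtained on all large slates at once.

**Theorem 17.** *For all $n,k$ and $\epsilon\in(0,1)$, there are RUMs $A,A'$ on $[n]$ such that: (i) they induce the same distribution over the orders of each slate of size at most $k$, and (ii) every slate $T$ with $|T|\ge1+4k^2\epsilon^{-1}\ln(1/\epsilon)$ satisfies $A_T(\max T)\ge1-\epsilon$ and $A'_T(\max T)\le\epsilon$.*

## 7 Fractional $k$-deck

The *$k$-deck* of an $n$-bit string is the multiset of its $\binom nk$ subsequences of length $k$. The *fractional $k$-deck* of a distribution over strings records the expected multiplicity of each subsequence.

For constant $\epsilon$ and $k=\Theta(\sqrt n)$, Chierichetti et al. [2024, Theorem 14] give two distributions with the same fractional $k$-deck whose first bits equal 1 with probability at least $1-\epsilon$ and at most $\epsilon$, respectively. Their strings have weight one. With strings of weight $\lfloor n/2\rfloor$, we can take $\epsilon=0$ and hide a whole prefix of length $\Omega(\sqrt n/k)$.

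**Theorem 18.** *If $n\ge2C_0r^2k^2$, there are distributions $X,X'$ over $n$-bit strings such that: (i) they have the same fractional $k$-deck, (ii) every string in the support of $X$ begins with $r$ ones, and (iii) every string in the support of $X'$ begins with $r$ zeros.*

*Proof.* Fix $B\subseteq[n]$ of size $\lfloor n/2\rfloor$. Map a ranking to the string whose $j$th bit indicates whether the $j$th item belongs to $B$. Each set of $k$ items contributes one subsequence to the deck, and this subsequence is determined by the order induced on the set. Hence all $k$-uniform RUMs give the same fractional $k$-deck. Let $X$ and $X'$ be the images of $A^B$ and $A^{[n]\setminus B}$. □

## 8 Conclusions

We determined how well a RUM can be predicted from slates of size at most $k$, for every $k$. Below the square-root threshold the best possible overlap is $\Theta(k^2/n)$, and perfectly uniform data already force this bound.

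Our constants are far from each other. For large $n$, the least number of favorites in a $k$-uniform RUM lies between about $k^2/4$ and $C_0k^2$, and we leave its asymptotics open. We also do not know whether the factor $r^2$ in Theorem 11 or the logarithmic factor in Theorem 16 is necessary. Finally, our PAC results concern the slate size, and they leave open the best running time for a general test distribution.

## A Missing proofs

### A.1 Proof of simulation algorithm result

*Proof of Theorem 8.* We compose a polynomial of low degree with a power, as in the weight–degree tradeoffs of Servedio et al. [2012] and Huang and Viola [2022]. The Fejér polynomial
$$F(y)=\frac{1-\mathcal T_d(y)}{d^2(1-y)}$$
has degree $d-1$. It satisfies $F(1)=1$ and $0\le F(y)\le\min\{1,2/(d^2(1-y))\}$ on $[-1,1)$.

Write $G(y)=yF(y)^2=\sum_{l<2d}a_ly^l$. By Theorem 3(ii) and Cauchy's estimate on the unit circle, $|a_l|\le(1+\sqrt2)^{2d}\le6^d$.

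Let $s=\lfloor k/(2d)\rfloor\ge k/(4d)$ and $q(j)=G((1-j/t)^s)$. Then $q(0)=1$ and $\deg q\le(2d-1)s<k$. For $1\le j<t$, put $z=js/t$ and $y=(1-j/t)^s$. We have $y\le e^{-z}$, and so $1-y\ge z/(1+z)$. Since $e^{-z}(1+z)^2\le4/e$,
$$0\le q(j)\le\min\Big\{1,\frac{4e^{-z}(1+z)^2}{d^4z^2}\Big\}\le\min\Big\{1,\frac{\gamma^2}{j^2}\Big\},\qquad\text{where }\gamma=\frac{\sqrt6\,t}{sd^2}.$$
Comparing with an integral gives $\sum_{j=1}^{t-1}q(j)\le2\gamma\le20t/(kd)$.

Now $\widetilde R^{\,q}_T(i)=\sum_la_l\phi_{ls}(i)$. One query to the random slate $\{i,u_1,\dots,u_{ls}\}$ gives a Bernoulli variable of mean $\phi_{ls}(i)$. By Hoeffding's inequality and a union bound, $2^{O(d)}t^2\ln(2t/\delta)$ queries for each pair $(i,l)$ estimate all these means within $1/(2d\,6^dt)$, with probability at least $1-\delta$.

In that event each $\widetilde R^{\,q}_T(i)$ is estimated within $1/t$. Add $1/t$ to each estimate. By Observation 5, the resulting vector dominates $R_T$ and has sum at most $3+20t/(kd)$. The algorithm normalizes this vector and outputs it. If the vector is zero or has a negative entry, which happens only outside the above event, it outputs the uniform distribution. □

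### A.2 Proof of lower bound above the threshold

We use the following result, stated after summing the dual polynomial over each Hamming level.

**Theorem 19** (Bogdanov et al. [2019, Theorem 1.1]). *For $1\le k<n$ there is a function $\psi:\{0,\dots,n-1\}\to\mathbb R$ such that: (i) $\sum_j|\psi(j)|=1$, (ii) $\sum_j\psi(j)q(j)=0$ for each polynomial $q$ of degree less than $k$, and (iii) $\psi(0)\ge\Pr[X_1+\dots+X_{n-1}\ge k]$, where the $X_i$ are independent uniform signs.*

*Proof of Theorem 13 for $n<2C_0k^2$.* The standard lower bound on binomial tails gives $\psi(0)\ge e^{-O(1+k^2/n)}$. Fix a set $B$ of size $m=\lfloor n/2\rfloor$ and define
$$R^\pm(\pi)=\frac1{n!}\Big(1\pm\sum_{i\in B}\psi\big(\operatorname{rk}_\pi(i,[n])\big)\Big).$$
These numbers are non-negative by (i).

Let $\pi$ be uniform, condition on $\operatorname{rk}_\pi(i,[n])=j$, and consider the probability of a given order of a slate $S$ with $|S|\le k$. If $i\notin S$, this probability is constant in $j$. If $i\in S$, it is a polynomial in $j$ of degree less than $k$, because the items above $i$ form a uniform $j$-subset of the other items. By (ii), $R^+$ and $R^-$ are therefore $k$-uniform RUMs.

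Using $\sum_{j\ge1}\psi(j)=-\psi(0)$, we get
$$R^+_{[n]}(B)-R^-_{[n]}(B)=\frac{2m}n\Big(\psi(0)+\frac{m-1}{n-1}\sum_{j\ge1}\psi(j)\Big)=\frac{2m(n-m)}{n(n-1)}\psi(0)\ge\frac{\psi(0)}2 .$$
Any predictor thus has error at least $\psi(0)/4$ on one of the two RUMs. Since $k^2/n>1/(2C_0)$, this is at least $e^{-O(k^2/n)}$. □

### A.3 Proof of lower bound for samples

*Proof of Theorem 14.* Give each item $i$ an independent Poisson process of rate $w_i$. Listing the items by first arrival samples the MNL. Call the arrivals in $[0,d/(8k)]$ *tokens*.

Given the number of tokens of each item, the tokens can be labeled so that their order is uniform. The items that own tokens are listed according to their first token. The other items follow, in an order that is independent of the order of the tokens.

To define $A$, we modify this procedure. If $B$ owns at least $C_0d^2$ tokens, we order the tokens by the $d$-uniform RUM of Theorem 11 with $r=1$, so that the first token belongs to $B$. Otherwise, we keep the original ranking and move an item of $B$ to the top. Property (ii) holds in both cases.

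Fix a slate $S$ with $|S|\le k$. Given the token counts, the law of the order of $S$ is unchanged if $B$ owns at least $C_0d^2$ tokens and $S$ owns at most $d$.

The number of tokens of $B$ is Poisson with mean at least $2C_0d^2$. By a Chernoff bound, it is below $C_0d^2$ with probability at most $e^{-C_0d^2/4}\le2^{-d-1}$. The number $Y$ of tokens of $S$ is Poisson with mean at most $d/8$, so
$$\Pr[Y>d]\le4^{-d-1}\,{\rm E}[4^Y]\le4^{-d-1}e^{3d/8}\le2^{-d-1}.$$
Adding the two probabilities proves (i). □

*Proof of Corollary 15.* For the algorithm, apply Theorem 8 with $\delta=1/2$ and $d=\min\{\lfloor k/2\rfloor,\lfloor c\log N\rfloor\}$. If $c$ is small enough and $C$ is large enough, then $d\ge1$ and at most $N$ queries are made. The expected overlap is at least $1/(6+40n/(kd))$.

For the converse, the proof of Theorem 13 bounds the overlap by $O(k^2/n)$. It remains to bound it by $O(k\log N/n)$. Let $d=\lceil\log_2(nN)\rceil$; we may assume that $16C_0kd\le n$. Apply Theorem 14 with unit weights and a uniformly random set $B$ of size $16C_0kd$.

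Couple the answers, one query at a time, with those of the uniform RUM. The two executions differ with probability at most $N2^{-d}\le1/n$, and the execution on the uniform RUM is independent of $B$. Hence the expected overlap is at most ${\rm E}[\hat R_{[n]}(B)]\le(|B|+1)/n=O(k\log N/n)$. □

### A.4 Proof of lower bound on all large slates

*Proof of Theorem 17.* We combine random consideration sets [Manzini and Mariotti, 2014] with moment matching at Chebyshev nodes, as used for example by Wu and Yang [2019].

For $\theta\in[0,1]$, the RUM $M^\theta$ marks each item independently with probability $\theta$. It lists the marked items by increasing index, and then the unmarked items by decreasing index. The item $\max T$ wins in $T$ exactly when no other item of $T$ is marked, so
$$M^\theta_T(\max T)=(1-\theta)^{|T|-1}.$$
The probability of each order of a slate of size at most $k$ is a polynomial in $\theta$ of degree at most $k$.

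Let $\delta=\epsilon/(4k^2)$, and let $\theta_0,\dots,\theta_k$ be the extreme points of $\mathcal T_k$, mapped affinely to $[\delta,1]$. Lagrange interpolation gives numbers $\ell_j$ such that $f(0)=\sum_j\ell_jf(\theta_j)$ whenever $\deg f\le k$. These numbers sum to 1 and alternate in sign. Applying the identity to the rescaled $\mathcal T_k$, we obtain
$$\sum_j|\ell_j|=\mathcal T_k\Big(\frac{1+\delta}{1-\delta}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt\delta\big)\le\cosh(1.1\sqrt\epsilon)\le1+\epsilon .$$
Let $Z=\sum_{\ell_j>0}\ell_j=1+\sum_{\ell_j<0}|\ell_j|$, so that $Z\le1+\epsilon$. Define the mixtures
$$A=\frac1Z\Big(M^0+\sum_{\ell_j<0}|\ell_j|\,M^{\theta_j}\Big),\qquad A'=\frac1Z\sum_{\ell_j>0}\ell_j\,M^{\theta_j}.$$
The interpolation identity gives (i). For (ii), we have $A_T(\max T)\ge1/Z\ge1-\epsilon$ and $A'_T(\max T)\le e^{-\delta(|T|-1)}\le\epsilon$. □
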